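# The Exact Approximation Rate of Localized Shallow Networks on Additive Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A localized shallow network is a sum of terms, each the product of a shallow network and of one univariate network per coordinate. For the activation $\mathrm{ReLU}^k$, Chen and Wang showed that $N$ units approximate additive Besov functions of smoothness $s<k+1$ and effective dimension $d_0$ with error $O(N^{-s/d_0})$. We determine the true order. For $d_0\ge2$ and $s<d_0(2k+1)$ it is $(N\log N)^{-s/d_0}$, in every $L^p$, $1\le p\le\infty$, into which the class embeds compactly. For $s>d_0(2k+1)$ it saturates at $N^{-(2k+1)}$. When $d_0\ge3$ and $s<k+1$, the logarithmic gain persists in $L^2$, up to a power of $\log\log N$, even if every factor is a single unit.

**Keywords:** shallow neural networks; Besov spaces; effective dimension; optimal rates; saturation; hyperbolic cross

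**MSC:** 41A25; 41A40; 41A46; 41A63; 68T07

## 1. Introduction

A function of $d$ variables with Besov smoothness $s$ can be approximated with error $N^{-s/d}$ by $N$ splines or wavelets. No method whose $N$ parameters depend continuously on the target does better [1]. A basic question about any network architecture is whether it merely reproduces this rate or goes beyond it [2].

Shallow $\mathrm{ReLU}^k$ networks attain $N^{-s/d}$ on Sobolev classes for $p\ge2$ and $s\le k+(d+1)/2$ [3]; see [4] for critical Besov classes. Counting sign patterns gives lower bounds of order $(N\log N)^{-s/d}$ [5,6], which leave a logarithmic gap. Deep networks surpass the classical rate by extracting bits from their weights [7,8]. The same device gains the logarithm at a sufficiently large fixed depth, for Hölder smoothness at most one [9].

Chen and Wang [10] recently introduced the *localized* shallow class, whose elements are
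$$\sum_{j=1}^M g_j(x)\prod_{l=1}^d\psi_{j,l}(x_l).$$
Here the *ridge factor* $g_j$ is a shallow network of width $\nu'$, each $\psi_{j,l}$ is a univariate network of width $\nu''$, and $M(\nu'+d\nu'')\le N$. The class contains shallow networks and multivariate adaptive regression splines [11]. For sums of Besov functions of $d_0$ variables each, they proved the bound $N^{-s/d_0}$ in the range $s<k+1$. Their construction is a B-spline quasi-interpolant, with constant ridge factors and bounded widths. They gave no lower bound, so it was not known whether the class is any stronger than splines.

This paper answers that question. Let smoothness be measured in $L^\tau$ and the error in $L^p$, with $s>d_0(1/\tau-1/p)_+$. The first result, Theorem 5, states that the worst-case error on the additive class has the exact order
$$
\begin{cases}
(N\log N)^{-s/d_0}, & d_0\ge2,\quad s<d_0(2k+1),\\
N^{-s}, & d_0=1,\quad s<2k+1,\\
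N^{-(2k+1)}, & d_0\ge1,\quad s>d_0(2k+1).
\end{cases}
$$
Thus the rate of [10] is optimal only in the absence of interactions. Moreover, the exponent keeps improving far beyond $s=k+1$, until it reaches a value that involves neither $d$ nor $d_0$.

The definition in [10] leaves the widths $\nu',\nu''$ free, whereas the constructions there keep them fixed. With fixed widths the problem becomes $N$-term approximation from the dictionary
$$\sigma(w\cdot x+b)\prod_{l=1}^d\sigma(w_l'x_l+b_l').$$
The second result, Theorem 6, shows that for $d_0\ge3$ and $s<k+1$ this dictionary still attains $(N\log N/\log\log N)^{-s/d_0}$ in $L^2$. Without the ridge factor it cannot improve on $N^{-s/d_0}$ (Proposition 1).

### Relation to Earlier Work: Shared Factors and Shared Corners

The gain in Theorem 5 comes from sharing univariate factors among many wavelets. The combinatorial step is Lupanov's decomposition of a Boolean matrix into rectangles [12], in a sparse form going back to Nechiporuk (see [13]). Circuit constructions of this kind also underlie the superlinear VC-dimension bound of Maass [14]. We combine this step with an approximation of order $2k+1$, obtained by multiplying the ridge factor into the univariate ones. The approximation of Fourier modes by ridge splines follows Siegel and Xu [15], and the logarithmic lower bound follows the counting method of [5,6].

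Theorem 6 needs another mechanism, because single units have nothing to share. We instead reuse the *corners* of rectangles, so that $O(2^n)$ corners produce independent local patterns on all $(n+1)2^n$ dyadic rectangles of area $2^{-n}$. The freedom behind this is the correspondence between planar nets and choices of local patterns found by Bilyk and Feldheim [16], which is related to Temlyakov's Riesz product [17]. We turn it into an approximation theorem for hyperbolic crosses (for the classical theory see [18]). We then cover an isotropic frequency shell by crosses sheared with the ridge factor. The pieces are combined by sampling in the manner of Maurey and Makovoz [19], in the unbiased multilevel form of Rhee and Glynn [20].

Section 2 fixes notation and states the classical results that we use. Section 3 proves the exact rates. Section 4 treats fixed widths.

## 2. Preliminaries

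Throughout, $k\ge1$ is an integer and
$$\sigma(t):=t_+^k,\qquad r:=2k+1.$$
Logarithms are natural. The constants in $C$, $\lesssim$ and $\asymp$ may depend on $k$, the dimensions, the domain and the indices of the spaces. They never depend on $N$ or on the target. The Fourier transform has kernel $e^{-2\pi ix\cdot\xi}$, and the *spectrum* of $f$ is the support of $\widehat f$.

**Definition 1** (Localized shallow class [10]). Let $\mathcal N_\nu(d)$ consist of the functions $\sum_{i=1}^\nu a_i\sigma(w_i\cdot x+b_i)$ on $\mathbb R^d$. The class $\mathcal N_N^b$ consists of the functions
$$\sum_{j=1}^Mg_j(x)\prod_{l=1}^d\psi_{j,l}(x_l),\qquad g_j\in\mathcal N_{\nu'}(d),\quad\psi_{j,l}\in\mathcal N_{\nu''}(1),$$
where $M,\nu',\nu''$ are positive integers with $M(\nu'+d\nu'')\le N$. A summand with $\nu'=\nu''=\nu$ is a *term of width* $\nu$, and a term of width one is an *atom*. We write $E_N^b(f)_p$ for the distance in $L^p(\Omega)$ from $f$ to $\mathcal N_N^b$, and $E_N^a(f)_p$ for its distance to the sums of $N$ atoms.

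**Remark 1** (Elementary properties). A sum of $N$ atoms belongs to $\mathcal N^b_{(d+1)N}$. Conversely, if $\nu',\nu''$ are fixed, every element of $\mathcal N_N^b$ is a sum of $O(N)$ atoms. Terms remain terms when coordinates are permuted, translated, dilated, frozen or added. Since $t^k=\sigma(t)+(-1)^k\sigma(-t)$, every polynomial of degree at most $k$ belongs to $\mathcal N_{2k+2}(1)$.

On a bounded set, each unit is a multiple of a dilated cardinal B-spline of order $k+1$. Our upper bounds therefore hold for every activation that generates this B-spline in the sense of [10] (Assumption 2).

**Definition 2** (Besov and additive classes). Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $s>0$, $1\le\tau\le\infty$ and $0<q\le\infty$. With $\omega$ the modulus of smoothness of order $\lfloor s\rfloor+1$, put
$$\|f\|_{B^s_{\tau,q}(\Omega)}:=\|f\|_{L^\tau(\Omega)}+\big\|t^{-s}\omega(f,t)_\tau\big\|_{L^q((0,1),dt/t)}.$$
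If $\Omega=\prod_l\Omega_l$ is a box and $1\le d_0\le d$, let $\mathcal S^s_{d_0}$ be the set of functions
$$f(x)=\sum_{|T|=d_0}f_T(x_T),\qquad \sum_{|T|=d_0}\|f_T\|_{B^s_{\tau,q}(\Omega_T)}\le1,$$
where $T\subset\{1,\dots,d\}$ and $\Omega_T=\prod_{l\in T}\Omega_l$.

We use the embedding $B^s_{\tau,q}\subset B^s_{\tau,\infty}$ and bounded extension from $\Omega$ to $\mathbb R^d$ [21] without comment.

We need two facts about splines. First, let $F\in C^{m+1}(\mathbb R)$ and $h>0$. Quasi-interpolation [22] gives a spline $F_h$ of degree $m$, with simple knots in $h\mathbb Z$ and supported within distance $Ch$ of $\operatorname{supp}F$, such that
$$\|F-F_h\|_\infty\le Ch^{m+1}\|F^{(m+1)}\|_\infty.\tag{1}$$
On a bounded interval containing $n$ knots, $F_h$ is a combination of $n+m+1$ truncated powers $(t-a)_+^m$. If the interval contains the support of $F_h$, the representation can be taken to hold on $\mathbb R$.

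Second, polynomials can be cut off with boundedly many units. For $0\le i\le k$, choose $e_i$ in the span of $\sigma(t+j/k)$, $0\le j\le k$, with $e_i(t)=t^i$ for $t\ge0$. For a polynomial $P$ of degree at most $k$ and $0<\eta\le1$, put
$$P^{[a]}(t):=\sum_{i=0}^k\frac{P^{(i)}(a)}{i!}\,\eta^ie_i\Big(\frac{t-a}\eta\Big)\in\mathcal N_{k+1}(1).\tag{2}$$
This function vanishes for $t\le a-\eta$ and equals $P$ for $t\ge a$. The function $1^{[a]}$ is bounded independently of $\eta$, and $P^{[a]}-P\cdot1^{[a]}\to0$ uniformly as $\eta\to0$. In particular, $P^{[a]}-P^{[b]}\to P\mathbf 1_{[a,b]}$ in $L^2$.

**Theorem 1** (Wavelet expansions [23,24]). *For every integer $R_0\ge1$ there are an orthonormal scaling function and wavelet of class $C^{R_0}$, supported in an interval $[0,S]$, with the following properties for $0<s<R_0$.*

(i) *If $1\le\tau<\infty$ and $f\in B^s_{\tau,\infty}(\mathbb R^d)$, then*
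$$f=\sum_{j\ge0}\sum_\Psi\sum_{z\in\mathbb Z^d}2^{-js}c_{j,\Psi,z}\Psi(2^j\cdot-z),\qquad\sum_z|c_{j,\Psi,z}|^\tau\lesssim2^{jd}\|f\|_{B^s_{\tau,\infty}}^\tau,$$
*where $\Psi$ runs over the $2^d$ tensor products of the two functions.*

(ii) *The norm of $H^s(\mathbb R)$ is equivalent to the $\ell^2$ norm of the orthonormal wavelet coefficients, weighted by $2^{js}$ in generation $j$. Generation $0$ includes the scaling functions.*

**Theorem 2** (Sign patterns [25,26]). *A family of $D$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables takes at most $(8e\Delta D)^W$ sign vectors in $\{-1,0,1\}^D$.*

## 3. The Constructive Machinery: Shared Factors and the Exact Rate

Fix wavelets with $R_0>\max\{s,(d+2)r+d\}$, and let $\Psi=\psi_1\otimes\cdots\otimes\psi_d$ be one of the tensor products in Theorem 1. Put $Q:=[-1,S+1]^d$ and, for finite $Z\subset\mathbb Z^d$,
$$\Psi_Z:=\sum_{z\in Z}\Psi(\cdot-z).$$

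All terms of a network must have the same widths, so we fix an integer $\nu\ge1$. A function has *cost* $X$ if it is a sum of at most $X/\nu$ terms of width $C_0\nu$, where $C_0=C_0(k,d,S)$ is sufficiently large. Costs add, and a function of cost $X$ belongs to $\mathcal N^b_N$ once $N\ge(d+1)C_0X$.

**Lemma 1** (A single wavelet). *For every $K\ge1$ there is a function $G$ of cost $C\max(K,\nu)$ with $|\Psi-G|\le CK^{-r}\mathbf 1_Q$ on $\mathbb R^d$.*

**Proof of Lemma 1.** Expand $\Psi$ in a Fourier series on $Q$:
$$\Psi(x)=\sum_{w\in\mathbb Z^d}a_w\cos\Big(\frac{2\pi\, w\cdot x}{S+2}+\vartheta_w\Big),\qquad|a_w|\lesssim(1+|w|)^{-R_0}.$$
Let $K_w:=\lfloor K(1+|w|)^{-d-1}\rfloor$. If $K_w=0$, discard the cosine. Otherwise, replace it by a spline of degree $2k$ in the variable $w\cdot x$, with mesh $(1+|w|)/K_w$. By (1), the error in either case is $O(K^{-r}(1+|w|)^{(d+2)r})$. Summing over $w$ gives a combination $H$ of $O(K)$ functions $(w\cdot x+b)_+^{2k}$ with $|\Psi-H|\lesssim K^{-r}$ on $Q$.

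Since $(w\cdot x+b)_+^{2k}=(w\cdot x+b)^k\sigma(w\cdot x+b)$, we have
$$H(x)=\sum_{\alpha\in\{0,\dots,k\}^d}g_\alpha(x)\,x^\alpha,$$
where each $g_\alpha$ is a shallow network with $O(K)$ units. In the notation of (2), put $P^*:=P^{[0]}-P^{[S+1]}$ and
$$G(x):=\sum_\alpha g_\alpha(x)\prod_l(t^{\alpha_l})^*(x_l),\qquad Y(x):=\prod_l1^*(x_l).$$
Both functions vanish off $Q$. The function $Y$ is bounded independently of $\eta$ and equals $1$ on $\operatorname{supp}\Psi$. Hence $|\Psi-HY|=|(\Psi-H)Y|\lesssim K^{-r}\mathbf 1_Q$. As $\eta\to0$, the difference $G-HY$ tends to zero uniformly, so a small $\eta$ gives the error bound. Splitting each $g_\alpha$ into $O(\lceil K/\nu\rceil)$ networks of width $\nu$ gives the cost. $\square$

**Lemma 2** (A product set). *Let $K\ge1$ and $Z=A_1\times\cdots\times A_d$, with $|A_l|\le\nu/K$ for all $l$. There is a function $G$ of cost $C\nu$ with $|\Psi_Z-G|\le CK^{-r}\mathbf 1_{Z+Q}$.*

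**Proof of Lemma 2.** We have $\Psi_Z=\prod_lF_l(x_l)$, where $F_l=\sum_{z\in A_l}\psi_l(\cdot-z)$. Apply (1) to $\psi_l$ with mesh $c/K$, in degrees $k$ and $2k$, and sum the translates. This gives uniformly bounded splines $U_l$ and $V_l$, supported in $A_l+[-1,S+1]$ and each made of $O(\nu)$ truncated powers, with
$$\|F_l-U_l\|_\infty\lesssim K^{-k-1},\qquad\|F_l-V_l\|_\infty\lesssim K^{-r}.$$
Set
$$G:=\prod_lU_l+\sum_l(V_l-U_l)\prod_{l'\ne l}U_{l'}.$$
Then $\Psi_Z-G$ equals $\sum_l(F_l-V_l)\prod_{l'\ne l}U_{l'}$ plus products containing at least two factors $F_l-U_l$. The error bound follows because $2(k+1)>r$.

Each $U_l$ is a network of width $O(\nu)$. Moreover, $V_l(x_l)=\sum_{i=0}^kx_l^i\,g_{l,i}(x_l)$ with networks $g_{l,i}$ of width $O(\nu)$. Taking the $g_{l,i}$ as ridge factors exhibits $G$ as a sum of $O(1)$ terms of width $C_0\nu$. $\square$

**Lemma 3** (An arbitrary set). *Let $K\ge1$, and let $Z$ lie in a discrete cube of side $n$, with $|Z|\le\delta n^d$ and $0<\delta\le1$. There is a function $G$ with*
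$$\|\Psi_Z-G\|_{L^p(\mathbb R^d)}\lesssim K^{-r}(\delta n^d)^{1/p},\qquad1\le p\le\infty,$$
*which can be chosen with either of the following costs:*

(i) $C\delta n^d\max(K,\nu)$;

(ii) $CK\delta n^d\log(2e/\delta)/\log n$, *provided that $d\ge2$, $2e/\delta\le n^{1/4}$ and $K\log n\le\nu\le n^{1/4}$.*

**Proof of Lemma 3.** The cubes $z+Q$ have bounded overlap, so (i) follows from Lemma 1. For (ii), put
$$t:=\Big\lfloor\frac{\log n}{4\log(2e/\delta)}\Big\rfloor,\qquad h:=\lfloor\nu/K\rfloor,\qquad w:=\lceil t/\delta\rceil.$$
The hypotheses give $1\le t\le h$ and $w\le n$. Cut the range of the second coordinate into windows of length at most $w$. On each line in that direction, divide the points of $Z$ in each window into groups of size $t$, with at most one smaller group. The number of groups is at most
$$|Z|/t+n^{d-1}\lceil n/w\rceil\le3\delta n^d/t.$$

A group has the form $\{z_1\}\times A\times\{z''\}$, where $z''$ collects the last $d-2$ coordinates. Call $(A,z'')$ its label. A window has at most $(ew/t)^t\le(2e/\delta)^t\le n^{1/4}$ subsets of size at most $t$, so there are at most $n^{d-3/4}$ labels.

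Merge groups with the same label, $h$ at a time. This partitions $Z$ into at most
$$\frac{3\delta n^d}{th}+n^{d-3/4}\lesssim\frac{\delta n^d}{th}$$
product sets whose sides have at most $h$ elements. Here we used $\delta/(th)\ge n^{-1/2}/\log n$. Apply Lemma 2 to each of them. The total cost is $O(K\delta n^d/t)$, and the total error is pointwise $O(K^{-r}\sum_{z\in Z}\mathbf 1_{z+Q})$. $\square$

For $s\ne dr$, define
$$\rho_N(s,d):=\begin{cases}(N\log N)^{-s/d},&d\ge2,\ s<dr,\\N^{-s},&d=1,\ s<r,\\N^{-r},&s>dr.\end{cases}$$

**Theorem 3** (Direct estimate). *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $1\le p,\tau\le\infty$, $0<q\le\infty$, $s>d(1/\tau-1/p)_+$ and $s\ne dr$. Then*
$$E_N^b(f)_p\le C\rho_N(s,d)\,\|f\|_{B^s_{\tau,q}(\Omega)},\qquad N\ge N_0.$$
*The widths $\nu',\nu''$ can be chosen independently of $f$.*

**Proof of Theorem 3.** If $\tau=\infty$, replace it by a large finite index. Let $m$ be a large integer.

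*Step 1: binary decomposition.* Extend $f$, apply Theorem 1, and retain the wavelets whose supports meet $\Omega$. In generation $j$, their indices lie in a discrete cube of side $n_j$, with $2^j\le n_j\lesssim2^j$. We treat each $\Psi$ and each sign of the coefficients separately. After normalization, we may assume that $c_{j,z}\ge0$ and $\sum_zc_{j,z}^\tau\le n_j^d$.

For $i\in\mathbb Z$, let $Z_{j,i}$ be the set of $z$ for which $2^i$ occurs in the binary expansion of $c_{j,z}$. Then
$$f=\sum_{j,i}2^{i-js}\Psi_{Z_{j,i}}(2^j\cdot)\quad\text{on }\Omega,\qquad|Z_{j,i}|\le\delta_in_j^d,\qquad\delta_i:=\min(1,2^{-i\tau}).$$
We shall assign a number $K=K_{j,i}>0$ to each summand. If $K<1$, the summand is discarded. If $K\ge1$, it is approximated by Lemma 3. In both cases, for every $b\in[0,r]$, its contribution to the $L^p$ error is at most
$$CK^{-b}\,2^{i-js}\delta_i^{1/p}.\tag{3}$$

*Step 2: the error for $s<dr$.* Choose $\eta>0$ with $(1/\tau-1/p)_+<s/d-\eta$ and $s/d+\eta<r$. For a small $\varepsilon\in(0,1)$, put
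$$D:=|m-j|+|i|,\qquad K:=2^{(m-j)d-\varepsilon D}\delta_i^{-1}.$$
With $b=s/d+\eta\operatorname{sgn}(m-j)$, the quantity (3) is at most
$$C\,2^{-ms}\,2^{-\eta d|m-j|+\varepsilon rD}\,2^i\delta_i^{\,b+1/p}.$$
Since $\tau(b+1/p)>1$, we have $2^i\delta_i^{\,b+1/p}\le2^{-c|i|}$ for some $c>0$. For sufficiently small $\varepsilon$, the total error is therefore $O(2^{-ms})$.

*Step 3: the cost for $s<dr$.* Note that
$$K\delta_in_j^d\asymp2^{md-\varepsilon D}.\tag{4}$$
With $\nu=1$, Lemma 3(i) gives total cost $O(2^{md})$. This settles $d=1$.

For $d\ge2$, take $\gamma:=1/(16\tau)$ and $\nu:=\lceil2^{\varepsilon\gamma m/4}\rceil$. The pairs $(j,i)$ with $K\ge1$ fall into three families.

(a) Suppose that $D\le\gamma m$ and $K\log n_j\le\nu$. Then $n_j^{1/4}\ge2^{m/8}$, $\delta_i\ge2^{-m/16}$ and $\log n_j\asymp m$. For large $m$, Lemma 3(ii) applies. By (4), the cost is $O(2^{md-\varepsilon D}(1+|i|)/m)$.

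(b) Suppose that $D\le\gamma m$ and $K\log n_j>\nu$. Lemma 3(i) gives cost $O(m2^{md-\varepsilon D})$. Since $K\le2^{(d+\tau)D}$, such pairs satisfy $D\ge c'm$ for some $c'>0$ and all large $m$.

(c) Suppose that $D>\gamma m$. Lemma 3(i) gives cost $O(\nu2^{md-\varepsilon D})$.

Family (a) has total cost $O(2^{md}/m)$. Families (b) and (c) have total cost $O(2^{md-c''m})$ with $c''>0$. Hence, given $N$, we may take $2^{md}\asymp N\log N$, and Step 2 yields the assertion.

*Step 4: the case $s>dr$.* Take $\nu=1$ and $K:=2^{(m-j)d-\varepsilon(j+|i|)}\delta_i^{-1}$. Lemma 3(i) gives total cost $O(2^{md})$. With $b=r$, the quantity (3) becomes
$$C\,2^{-mdr}\,2^{-j(s-dr)+\varepsilon r(j+|i|)}\,2^i\delta_i^{\,r+1/p}.$$
For small $\varepsilon$ this sums to $O(2^{-mdr})$. Take $2^{md}\asymp N$. $\square$

**Theorem 4** (Lower estimate). *Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $1\le\tau\le\infty$, $0<q\le\infty$, $s>0$ and $s\ne dr$. For every large $N$ there is $f$ with $\|f\|_{B^s_{\tau,q}(\Omega)}\le1$ and $E_N^b(f)_1\gtrsim\rho_N(s,d)$.*

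**Proof of Theorem 4.** After scaling, $\Omega$ contains $(0,1)^d$. Fix a smooth $\varphi$ supported in this cube and equal to $1$ on a smaller cube $Q_0$. For $n\ge1$ and a vector $\epsilon$ of $D:=n^d$ signs, put
$$f_\epsilon:=n^{-s}\sum_{z\in\{0,\dots,n-1\}^d}\epsilon_z\varphi(n\cdot-z).$$
Since $\omega(f_\epsilon,t)_\tau\lesssim n^{-s}\min(1,nt)^{\lfloor s\rfloor+1}$, these functions have uniformly bounded Besov norms.

On each line parallel to the first axis, an element of $\mathcal N_N^b$ is a piecewise polynomial of degree at most $2k$ with at most $N$ breakpoints. It is therefore a polynomial on at least half of $2N$ equal subintervals of $(0,1)$. The target $x_1^{2k+1}$ gives the lower bound $cN^{-r}$. When $d=1$, the target $f_\epsilon$ with $n=2N$ gives $cN^{-s}$.

For the remaining case, we count the sign vectors of $\mathcal N_N^b$ on $D$ fixed points. There are at most $N^3$ triples $(M,\nu',\nu'')$, each with at most $(d+2)N$ real parameters. The at most $ND$ arguments of $\sigma$ are linear in the parameters. Once their signs are fixed, the $D$ values of the network are polynomials of degree at most $(k+1)(d+1)$. Two applications of Theorem 2 show that there are at most $\exp(CN\log(ND))$ sign vectors.

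Suppose that every $f_\epsilon$ has an approximant $g_\epsilon\in\mathcal N_N^b$ with $L^1$ error at most $n^{-s}|Q_0|/8$. For $y\in Q_0$, let $\pi(\epsilon,y)$ be the proportion of indices $z$ with $\operatorname{sgn}g_\epsilon((z+y)/n)\ne\epsilon_z$. Then $\int_{Q_0}\pi(\epsilon,y)\,dy\le|Q_0|/8$.

For some $y$, the mean of $\pi(\cdot,y)$ is thus at most $1/8$, and $\pi(\epsilon,y)\le1/4$ for at least half of all $\epsilon$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most $2^De^{-D/8}$ vectors $\epsilon$. Consequently,
$$\tfrac12e^{D/8}\le\exp(CN\log(ND)).$$
This fails if $D\asymp AN\log N$ with a sufficiently large constant $A$. For this choice, some $f_\epsilon$ has error at least $cn^{-s}\asymp(N\log N)^{-s/d}$. $\square$

**Theorem 5** (Exact rate on the additive class). *Let $\Omega\subset\mathbb R^d$ be a box, $1\le d_0\le d$, $1\le p,\tau\le\infty$ and $0<q\le\infty$. Suppose that $s>d_0(1/\tau-1/p)_+$ and $s\ne d_0(2k+1)$. Then*
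$$\sup_{f\in\mathcal S^s_{d_0}}E_N^b(f)_p\asymp\rho_N(s,d_0),\qquad N\ge N_0.$$

**Proof of Theorem 5.** We may assume that $\Omega=(0,1)^d$. Apply Theorem 3 in dimension $d_0$ to each $f_T$, with $\lfloor N/(d\binom d{d_0})\rfloor$ units. The approximants have common widths. After insertion of constant factors for the missing coordinates, their sum belongs to $\mathcal N_N^b$. This proves the upper bound.

For the lower bound, let $f$ be the function of $x_1,\dots,x_{d_0}$ supplied by Theorem 4. Freezing the other variables in any element of $\mathcal N_N^b$ gives an element of the corresponding class in dimension $d_0$. The lower bound holds on every such slice, and we integrate over the frozen variables. $\square$

## 4. Fixed Widths: Shared Corners and Sheared Hyperbolic Crosses

The widths in Theorem 3 grow with $N$. We now allow only atoms, beginning with the reason why the ridge factor is needed.

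**Proposition 1** (No gain without the ridge factor). *The worst-case $L^1$ error of sums of $N$ products $\prod_l\sigma(w_lx_l+b_l)$, with arbitrary coefficients, on the unit ball of $B^s_{\tau,q}((0,1)^d)$ is at least $cN^{-s/d}$.*

**Proof of Proposition 1.** Divide the cube into $n^d$ equal cubes, with $2N\le n^d\lesssim N$. On all but at most one of them, a given product is a polynomial of degree at most $k$ in at least one variable. Let $\varphi$ be the tensor power of a nonzero smooth function supported in $(0,1)$ and orthogonal to these polynomials. On at least half of the cubes, the approximant is then orthogonal to the corresponding $\varphi(n\cdot-z)$. Testing against these functions shows that its $L^1$ distance from $n^{-s}\sum_z\varphi(n\cdot-z)$ is at least $cn^{-s}$. $\square$

### 4.1. Reusing Corners

The *distribution function* of a signed measure $\mu$ on $\mathbb R^2$ is $y\mapsto\mu((-\infty,y_1]\times(-\infty,y_2])$. If $\mu$ is carried by a rectangle and both its marginals vanish, this function vanishes off the rectangle. Dyadic intervals are half-open.

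**Lemma 4** (Exchange of coordinates). *Let $\eta>0$, and let $\mathcal R$ be a family of dyadic rectangles of area $2^{-n}$ in $[0,1)^2$. For $R\in\mathcal R$, let $u_R\in C^2(\mathbb R^2)$ vanish off $R$ and satisfy $|\partial_1\partial_2u_R|\le|R|^{-1}$. There are finitely supported signed measures $\mu_R$ on $R$ such that:*

(i) *$\mu_R$ has zero marginals and total variation at most $2$;*

(ii) *its distribution function is uniformly within $\eta$ of $u_R$;*

(iii) *$\sum_R\mu_R$ is supported on at most $C_\eta2^n$ points.*

**Proof of Lemma 4.** Choose $B=2^b\ge7/\eta$ with $b\ge1$, and divide each $R$ into a $B\times B$ grid of cells. A rectangle of size $2^{-j}\times2^{-(n-j)}$ is said to have shape $j$. At the price of a factor $b$ in (iii), assume that all shapes are congruent modulo $b$.

Start with the $2^{n+3b}$ points whose binary coordinates are
$$(0.a_1\dots a_{n+3b},\ 0.a_{n+3b}\dots a_1).$$
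Every dyadic rectangle of area $2^{-n-2b}$, and hence every cell, contains exactly $B$ of them. We process the rectangles in order of increasing shape, counting points with multiplicity. We maintain the property that every cell of an unprocessed rectangle contains $B$ points.

Consider the next rectangle $R$. The function $|R|^{-1}+\partial_1\partial_2u_R$ is a probability density on $R$ with uniform marginals. Multiply its integrals over the cells by $B^3$. The resulting nonnegative matrix has all row and column sums equal to $B^2$. By the integrality theorem for network flows, its entries can be rounded up or down to integers without changing these sums.

The $B^3$ points now in $R$ have $B^2$ abscissae in each column and $B^2$ ordinates in each row. Pair these same abscissae and ordinates anew, so that the cell counts are given by the rounded matrix. Let $\mu_R$ be $B^{-3}$ times the new counting measure minus the old one. Then (i) holds.

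The measure $\mu_R-\partial_1\partial_2u_R\,dy$ gives each cell a mass of modulus at most $B^{-3}$. Its total variation on each row and each column is at most $3/B$. Its distribution function is therefore bounded by $7/B$, which proves (ii).

We check that the cell counts are maintained. Other rectangles of the same shape $j$ are disjoint from $R$. A cell of a rectangle of shape $j'\ge j+b$ has width at most $2^{-j}$ and height $2^{-(n-j')-b}\ge2^{-(n-j)}$. If it meets $R$, it does so in a vertical strip of the full height of $R$. The number of points in such a strip has not changed.

Finally, the sum $\sum_R\mu_R$ telescopes to $B^{-3}$ times the final configuration minus the initial one. This proves (iii). $\square$

### 4.2. Approximation of a Hyperbolic Cross

Put $\theta:=2/5$ and $\beta:=k+\theta$. Let $H^a_{\rm mix}$ be the space of functions on $\mathbb R^2$ with finite norm
$$\|F\|_{(a)}:=\big\|(1+|\zeta_1|)^a(1+|\zeta_2|)^a\widehat F\big\|_2.$$
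Fix a smooth compactly supported $\chi$ equal to $1$ on $[-1,2]$. A *corner function* is a product
$$\chi(y_1)\chi(y_2)\,\sigma(y_1-a_1)\sigma(y_2-a_2).$$

Dilate a sufficiently smooth univariate wavelet basis by a fixed factor, so that supports in generation $j$ have diameter less than $2^{-j}/3$. The tensor product of basis functions of generations $j_1$ and $j_2$ has *level* $j_1+j_2$. By Theorem 1(ii) in each variable, $\|F\|_{(\beta)}$ is equivalent to the $\ell^2$ norm of the coefficients, weighted by $2^{n\beta}$ at level $n$. Let $\mathcal V_m$ be the span of the tensor products of level at most $m$ whose supports meet $[0,1]^2$.

**Lemma 5** (Approximation with fixed relative error). *For every $\varepsilon>0$, $m\ge0$ and $U\in\mathcal V_m$, there is a combination $G$ of at most $C_\varepsilon2^m\log(m+2)$ corner functions with $\|U-G\|_{(\beta)}\le\varepsilon\|U\|_{(\beta)}$.*

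**Proof of Lemma 5.** *Step 1: localization.* For $j\ge0$, the sets $2^{-j}\mathbb Z$ and $\frac13+2^{-j}\mathbb Z$ are at distance $2^{-j}/3$. A tensor wavelet of generations $(j_1,j_2)$ is therefore supported in a rectangle $R$ of size $2^{-j_1}\times2^{-j_2}$ from one of four translated dyadic grids. Assign it to such a rectangle.

The rectangles that occur lie in boundedly many unit squares of these grids, all inside $[-1,2]^2$. Each receives boundedly many wavelets. Hence
$$\partial_1^k\partial_2^kU=\sum_Ra_Ru_R,\qquad\sum_Ra_R^2|R|^{1-2\theta}\lesssim\|U\|_{(\beta)}^2,\tag{5}$$
with $u_R$ as in Lemma 4. Indeed, one may take $a_R$ to be $C|R|^{-k-1/2}$ times the largest modulus of a coefficient assigned to $R$.

*Step 2: counting corners.* Fix $n\le m$ and put $A^2:=2^{-n}\sum_{|R|=2^{-n}}a_R^2$. We may assume $A>0$. Replace each $a_R$ of this level by the least power of two that is at least $\max\{a_R,A(n+1)^{-1/2}\}$, and scale $u_R$ down accordingly. There are $O((n+1)2^n)$ rectangles at this level. Thus $\sum a_R^2\lesssim2^nA^2$ still holds, and so does (5).

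At most $C2^n$ rectangles have $a_R>A$. To each of them apply Lemma 4 separately, in the rescaled case $n=0$. The remaining $a_R$ take $O(\log(n+2))$ values, and we apply Lemma 4 once for each value and each unit square.

Summing over $n$, we obtain a measure $\sum_Ra_R\mu_R$ supported on at most $C_\eta2^m\log(m+2)$ points. Let $H$ be its distribution function.

*Step 3: the error.* We have $e:=\partial_1^k\partial_2^kU-H=\sum_Ra_Re_R$. Here $e_R$ vanishes off $R$, is bounded by $\eta$, and is the distribution function of a measure of total variation at most $3$.

Let $\Delta_h$ be the mixed first difference with steps $h_1,h_2$. If $R$ has size $2^{-i_1}\times2^{-i_2}$, then
$$\|\Delta_he_R\|_2^2\le\|\Delta_he_R\|_\infty\|\Delta_he_R\|_1\le12\eta\,|R|\prod_{l=1}^2\min(1,2^{i_l}|h_l|).$$
For this we used $\|\Delta_he_R\|_1\le3|h_1h_2|$, and the fact that this norm stops changing once $|h_l|$ exceeds the corresponding side of $R$.

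For fixed $i=(i_1,i_2)$ and $h$, the supports of the functions $\Delta_he_R$ have bounded overlap. Let $x_i^2$ be the sum of $a_R^2|R|^{1-2\theta}$ over the rectangles of this size. If $|h_l|\asymp2^{-j_l}$ with $j\in\mathbb Z^2$, it follows that
$$|h_1h_2|^{-\theta}\|\Delta_he\|_2\lesssim\eta^{1/2}\sum_ix_i\prod_{l=1}^22^{\theta(j_l-i_l)}\min\big(1,2^{-(j_l-i_l)/2}\big).$$
The kernel is summable over $\mathbb Z^2$, because $0<\theta<1/2$. Young's inequality and (5) give
$$\|e\|_{(\theta)}^2\lesssim\int_{\mathbb R^2}\frac{\|\Delta_he\|_2^2}{|h_1h_2|^{1+2\theta}}\,dh\lesssim\eta\|U\|_{(\beta)}^2.$$
The first inequality is the equivalence of the $H^\theta$ norm and seminorm for functions supported in $[-1,2]$, applied in each variable.

*Step 4: integration.* Let $I$ denote integration from $-\infty$. The map $J:F\mapsto\chi I^k(\chi F)$ is bounded from $H^\theta(\mathbb R)$ to $H^\beta(\mathbb R)$. Hence $J\otimes J$ is bounded from $H^\theta_{\rm mix}$ to $H^\beta_{\rm mix}$. It sends $\partial_1^k\partial_2^kU$ to $U$. Since $H$ is supported in $[-1,2]^2$, it sends $H$ to a combination $G$ of corner functions, one for each point counted in Step 2. Thus $\|U-G\|_{(\beta)}\lesssim\eta^{1/2}\|U\|_{(\beta)}$, and we choose $\eta$ small. $\square$

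Write $\ell(X):=\log\log(16X)$ for $X\ge1$.

**Lemma 6** (Planar direct estimate). *For $F\in H^\beta_{\rm mix}$ and $X\ge1$, there is a combination $G$ of at most $CX\ell(X)$ corner functions with*
$$\|F-G\|_{L^2((0,1)^2)}\le CX^{-\beta}\|F\|_{(\beta)}.$$

**Proof of Lemma 6.** Choose $m\ge0$ with $2^m\asymp X$, and put $F_0:=F$. For $i=0,\dots,m$, let $U_i$ be the orthogonal projection of $F_i$ onto $\mathcal V_{m-i}$. Then
$$\|U_i\|_{(\beta)}\lesssim\|F_i\|_{(\beta)},\qquad\|F_i-U_i\|_{L^2((0,1)^2)}\lesssim2^{-(m-i)\beta}\|F_i\|_{(\beta)}.$$
Lemma 5, with a fixed small $\varepsilon$, gives a combination $G_i$ of $O(2^{m-i}\log(m+2))$ corner functions such that $F_{i+1}:=U_i-G_i$ satisfies
$$\|F_{i+1}\|_{(\beta)}\le2^{-\beta-1}\|F_i\|_{(\beta)}.$$
For $G:=\sum_iG_i$ we have $F-G=\sum_{i=0}^m(F_i-U_i)+F_{m+1}$. Both the errors and the numbers of corner functions sum geometrically. $\square$

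### 4.3. Covering a Frequency Shell

Write points of $\mathbb R^3$ as $(x,y)\in\mathbb R\times\mathbb R^2$, with dual variables $(\xi,\zeta)$. For $\lambda\ge4$ and $v\in[-2,2]^2$, define
$$\Gamma:=\{\zeta:(1+|\zeta_1|)(1+|\zeta_2|)\le\lambda\},\qquad\Gamma_v:=\{(\xi,\zeta):|\xi|\le2\lambda,\ \zeta-\xi v\in\Gamma\},$$
$$\Xi_\lambda:=\{(\xi,\zeta):\lambda\le|\xi|\le2\lambda,\ |\zeta|_\infty\le|\xi|\}.$$
The cross $\Gamma$ has area of order $\lambda\log\lambda$, while Lemma 6 resolves it with $O(\lambda\ell(\lambda))$ corners. This is the source of the gain.

**Lemma 7** (Band-limited functions). *Let $f\in L^2(\mathbb R^3)$ be real and $K\ge1$. The error $CK^{-\beta}\|f\|_2$ in $L^2((0,1)^3)$ can be attained with*

(i) *$CK^2\lambda^2\ell(K\lambda)$ atoms, if the spectrum of $f$ lies in some $\Gamma_v$;*

(ii) *$CK^2\log(2K)\,\lambda^3\ell(K\lambda)/\log\lambda$ atoms, if it lies in $\Xi_\lambda$.*

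**Proof of Lemma 7.** (i) Write $f(x,y)=F(x+v\cdot y,y)$. Then $\|F\|_2=\|f\|_2$, and $F$ has spectrum in $[-2\lambda,2\lambda]\times\Gamma$. On the unit cube, $t=x+v\cdot y$ lies in $[-4,5]$.

Project $F$ in the variable $t$ onto the piecewise polynomials of degree at most $k$ on $\lceil K\lambda\rceil$ equal subintervals of $[-4,5]$. The error is at most
$$C(K\lambda)^{-k-1}\|\partial_t^{k+1}F\|_2\lesssim K^{-k-1}\|f\|_2.$$
The projection equals $\sum_\iota\phi_\iota(t)F_\iota(y)$, where the $O(K\lambda)$ functions $\phi_\iota$ are orthonormal and each is a polynomial restricted to an interval. Every $F_\iota$ has spectrum in $\Gamma$, so $\|F_\iota\|_{(\beta)}\le\lambda^\beta\|F_\iota\|_2$. Also $\sum_\iota\|F_\iota\|_2^2\le\|f\|_2^2$.

Apply Lemma 6 to each $F_\iota$ with $X=K\lambda$. By orthogonality, the additional error is $O(K^{-\beta}\|f\|_2)$. By (2), each $\phi_\iota$ can be replaced by a network of $2k+2$ units with arbitrarily small error. Substituting $t=x+v\cdot y$ gives the required atoms.

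(ii) Let $v$ be uniformly distributed on $[-2,2]^2$. For $(\xi,\zeta)\in\Xi_\lambda$, the set $(\zeta-\Gamma)/\xi$ lies in this square. Therefore
$$\mathbb P\{(\xi,\zeta)\in\Gamma_v\}=\frac{|\Gamma|}{16\xi^2}\gtrsim\frac{\log\lambda}\lambda.$$
Take $L:=\lceil C\lambda\log(2K)/\log\lambda\rceil$ independent copies of $v$. By Fubini's theorem, for some outcome the integral of $|\widehat f|^2$ outside $\bigcup_i\Gamma_{v_i}$ is at most $K^{-2\beta}\|f\|_2^2$. Assign each covered frequency to the first set containing it. This gives real functions $f_i$, with spectrum in $\Gamma_{v_i}$, such that
$$\Big\|f-\sum_if_i\Big\|_2\le K^{-\beta}\|f\|_2,\qquad\sum_i\|f_i\|_2^2\le\|f\|_2^2.$$

The errors made in approximating the $f_i$ need not be orthogonal, so we randomize. For $a\ge0$, let $g_{i,a}$ be the approximant of $f_i$ from (i) with parameter $2^aK$. For $a\ge1$, put $h_{i,a}:=g_{i,a}-g_{i,a-1}$. Let $\epsilon_{i,a}$ be independent Bernoulli variables with means $p_a:=2^{-(\beta+1)a}$, and set
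$$g:=\sum_{i=1}^L\Big(g_{i,0}+\sum_{a\ge1}\frac{\epsilon_{i,a}}{p_a}h_{i,a}\Big).$$
This sum is almost surely finite. On the unit cube, $g-\sum_if_i=\sum_{i,a}(\epsilon_{i,a}/p_a-1)h_{i,a}$ has independent centered summands. Since $\beta>1$,
$$\mathbb E\Big\|g-\sum_if_i\Big\|_{L^2((0,1)^3)}^2\lesssim K^{-2\beta}\sum_i\|f_i\|_2^2\sum_{a\ge1}2^{(1-\beta)a}\lesssim K^{-2\beta}\|f\|_2^2.$$
The expected number of atoms is at most
$$CLK^2\lambda^2\ell(K\lambda)\sum_{a\ge0}(1+a)2^{(1-\beta)a}\lesssim LK^2\lambda^2\ell(K\lambda).$$
By Markov's inequality, some outcome satisfies both bounds up to a factor $3$. $\square$

**Theorem 6** (Fixed widths). *Let $\Omega\subset\mathbb R^d$ be a box, $3\le d_0\le d$, $0<s<k+1$, $1\le p\le2\le\tau\le\infty$ and $0<q\le\infty$. For $N\ge N_0$,*
$$(N\log N)^{-s/d_0}\lesssim\sup_{f\in\mathcal S^s_{d_0}}E_N^a(f)_p\lesssim\Big(\frac{N\log N}{\log\log N}\Big)^{-s/d_0}.$$

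**Proof of Theorem 6.** The lower bound follows from Theorem 5 and Remark 1. For the upper bound, it suffices to approximate, in $L^2((0,1)^{d_0})$, a single function $f$ in the unit ball of $B^s_{2,\infty}(\mathbb R^{d_0})$.

Decompose frequency space into $[-4,4]^{d_0}$ and the shells $2^j<|\xi|_\infty\le2^{j+1}$, $j\ge2$. Split each shell according to the coordinate of largest modulus. A resulting piece $f_j$ has norm $O(2^{-js})$. Discarding the shells with $j>m$ causes error $O(2^{-ms})$.

Since $s<k+1<3\beta/2$, we can fix $\kappa$ with $s/\beta<\kappa<3/2$. Consider a piece with $j\le m$, and permute the coordinates so that its largest frequency is the first. If $d_0>3$, project it in the last $d_0-3$ variables onto piecewise polynomials of coordinate degree at most $k$, on the grid of mesh $2^{-m}$. The error is $O(2^{-(k+1)(m-j)}\|f_j\|_2)$.

In an orthonormal tensor basis, the projection has $O(2^{m(d_0-3)})$ coefficient functions on $\mathbb R^3$. Their spectra lie in $\Xi_{2^j}$, and their squared norms sum to at most $\|f_j\|_2^2$. Approximate each by Lemma 7(ii) with $K=2^{\kappa(m-j)}$, and realize the basis functions by (2). Treat the central piece in the same way, using Lemma 7(i) with $v=0$, $\lambda=25$ and $K=2^{\kappa m}$.

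The total error is at most
$$C2^{-ms}+C\sum_{j=0}^m2^{-js}\big(2^{-(k+1)(m-j)}+2^{-\kappa\beta(m-j)}\big)\lesssim2^{-ms}.$$
Because $2\kappa<3$, the number of atoms is at most
$$C2^{m(d_0-3)}\log m\sum_{j=0}^m2^{2\kappa(m-j)}(1+m-j)\frac{2^{3j}}{1+j}\lesssim2^{md_0}\frac{\log m}m.$$
Choosing $2^{md_0}\asymp N\log N/\log\log N$ completes the proof. $\square$

**Remark 2** (What is not decided). At the single value $s=d_0(2k+1)$, our arguments give only the lower bound $N^{-(2k+1)}$ and the upper bound $N^{-(2k+1)+\varepsilon}$ for every $\varepsilon>0$. For fixed widths, we do not know whether the factor $\log\log N$ can be removed, or whether any gain is possible when $d_0=2$. The gains concern the number of units. They are consistent with entropy bounds on the number of bits [27], since the position of each unit carries about $\log N$ bits of information.
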